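# Sparse designs and monotone function estimation in partially linear models

Claude

*Autonomous unpublished manuscript*

A kernel estimate of the nonparametric component of a partially linear model can be made monotone by sorting. We show that sorting carries errors from sparse regions of the design to points where data are plentiful, and we determine which weighted sorts prevent this. The results concern a Nadaraya–Watson estimate with a compactly supported kernel and a bandwidth of order $n^{-1/5}$. The target is increasing and Lipschitz. Near the point of interest, its slope and the design density are positive and smooth.

Let the sort be weighted by $W(\hat f)$, where $\hat f$ estimates the design density and $W$ is nondecreasing with at most quadratic growth. The estimator is consistent for every such design if and only if $W(x)=O(x)$ as $x\to0$. It has the usual normal limit for every such design if and only if $W(x)=O(x^{3/2})$. For power weights, bounded targets, errors with a positive density and unimodal designs with regularly varying tails, we find the leading distortion outside one boundary case. For a linear target with normal design and errors, the unweighted estimator keeps its normal limit at a noncentral point if and only if the squared correlation exceeds $1/5$.

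AMS 2000 subject classifications: Primary 62G08; secondary 62G20.

Keywords and phrases: Asymptotic normality, Kernel estimation, Monotone rearrangement, Partially linear models, Regular variation, Sparse design.

## 1. INTRODUCTION

Covariates such as gene expression levels are dense in the middle of their range and thin at its ends. In their analysis of mammalian eye data, Zhang and Wang [18] removed the two smallest values of such a covariate before fitting a monotone curve. They also cautioned that their estimate cannot be trusted where the data are sparse. This suggests a further question: if the design is sparse somewhere, can the monotone estimate be trusted *anywhere else*?

Their model is

$$Y=\boldsymbol X^T\boldsymbol\beta+g(T)+\epsilon, \tag{1}$$

where $g$ is increasing and the scalar covariate $T$ has density $f$. They compute the kernel estimate $\hat g$ of Speckman [16] and apply the method of Dette, Neumeyer and Pilz [6], which is a smoothed sort of the values of $\hat g$. Kernel smoothing is local, but sorting is not. If $\hat g$ takes large values on a short interval far to the left of $t_0$, sorting moves these values to the right of $t_0$, and the curve in between slides over to make room.

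The normal limits in [6, 18] assume that every smoothing window is well filled. In that setting sorting, isotonizing [14, 15] and leaving the estimate alone are equivalent to first order. Chernozhukov, Fernández-Val and Galichon [4] showed that sorting never increases the $L_p$ error on a compact interval. Anevski and Fougères [1] obtained pointwise limits under a localization condition that excludes long-range transport. Dette, Kroll and Volgushev [5] treated flat targets. Dette and Volgushev [7] handled an unbounded domain by sorting with respect to a fixed distribution. For unconstrained smoothers, sparse designs have been studied at the sparse points themselves [11] and through integrated risk [13]. We know of no earlier analysis of their effect on a sorted estimate at a well-sampled point.

In this paper we impose only local conditions on $f$, and we sort with the data-dependent weight $W(\hat f)$. Under the assumptions of Appendix A, which include a bandwidth of order $n^{-1/5}$, the usual normal limit holds for all designs exactly when $W(x)=O(x^{3/2})$. Thus the global design conditions of [6, 18] can be removed, but neither the uniform weight nor the design density is the right weight for doing so.

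The failure can be severe. Take a bounded, strictly increasing $g$, symmetric errors with a positive density, and any point at which $g$ differs from its midrange. Sort with uniform weight over the set where $\hat g$ is defined. The rate is then $(\log n)^{-1/2}$ under a normal design, and the estimator is inconsistent under a logistic design. Under a Student design it converges to the midrange. In all three cases $\hat g$ itself converges at the rate $n^{-2/5}$.

Section 2 defines the estimators and Section 3 gives their properties. Section 4 applies the results to common designs, and Section 5 contains a discussion. Assumptions and proofs are in Appendix A.

## 2. ESTIMATION PROCEDURE

### 2.1 Estimation method

Let $(\boldsymbol X_i,T_i,Y_i)$, $i=1,\dots,n$, be a random sample from (1). Let $I$ be the smallest closed interval, possibly unbounded, that contains the support of $T$. For a kernel $K$ and a bandwidth $h$ put

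$$\delta=\delta_n=\frac1{nh},\qquad S(t)=\sum_{i=1}^nK\Big(\frac{t-T_i}h\Big),\qquad \hat f(t)=\delta S(t).$$

Where $S(t)>0$, let $\omega_i(t)=K((t-T_i)/h)/S(t)$. Write $V=(\omega_j(T_i))_{i,j}$, let $\mathbf X$ and $\mathbf Y$ be the design matrix and the response vector, and set $\tilde{\mathbf X}=\mathbf X-V\mathbf X$. The unconstrained estimates are

$$\hat{\boldsymbol\beta}=(\tilde{\mathbf X}^T\tilde{\mathbf X})^{-1}\tilde{\mathbf X}^T(\mathbf Y-V\mathbf Y),\qquad \hat g(t)=\sum_i\omega_i(t)(Y_i-\boldsymbol X_i^T\hat{\boldsymbol\beta}).$$

Given a nondecreasing function $W$ with $W(0)=0$, define the sorting measure

$$\mu_n(B)=\int_{B\cap I}W(\hat f(t))\,dt .$$

With a second kernel $K_d$ and bandwidth $h_d$, the monotone estimate is

$$\hat g_W(t)=\inf\Big\{y:\int\!\!\int_{-\infty}^y\frac1{h_d}K_d\Big(\frac{\hat g(s)-u}{h_d}\Big)du\,\mu_n(ds)\ge\mu_n(-\infty,t]\Big\}. \tag{2}$$

The main examples are $W_\gamma(x)=x^\gamma1\{x>0\}$ for $0\le\gamma\le2$. If $I=[0,1]$ and no window is empty, $W_0$ gives the estimator of [18] with its grid sum replaced by an integral. In general $W_0$ omits the points at which $\hat g$ is undefined. The choice $W_1$ sorts with respect to the estimated design distribution.

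### 2.2 Bandwidths

We take deterministic bandwidths such that $n^{1/5}h$ has a positive finite limit and $h_d=o(n^{-2/5})$. This includes the rule $h_d=h^3$ used in [6, 18]. Thus $\delta\asymp n^{-4/5}$, the standard error of $\hat g$ has order $\delta^{1/2}$, and $h\asymp\delta^{1/4}$. Windows contain a bounded expected number of observations where $f=O(\delta)$.

## 3. PROPERTIES

Fix $t_0$ and put $y_0=g(t_0)$. Assumptions 1–4 of Appendix A restrict $f$ only near $t_0$, and they require only two moments of $\epsilon$. We say that an estimator $\check g$ *has the usual limit* if

$$\sqrt{nh}\,\{\check g(t_0)-g(t_0)-\mathcal D\}\xrightarrow{d}\mathcal N\Big(0,\frac{\sigma^2}{f(t_0)}\int K^2\Big),$$

where $\mathcal D=\frac{h^2}2\,(g''+2g'f'/f)(t_0)\int u^2K(u)\,du$.

Let $Z_i=g(T_i)+\epsilon_i$ and $\bar g(t)=\sum_i\omega_i(t)Z_i$. The first two lemmas show that sparse regions do not harm the unconstrained estimate at $t_0$.

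**Lemma 1.** *Under Assumptions 1–3, $\hat{\boldsymbol\beta}-\boldsymbol\beta=o_p(\delta^{1/2})$ and*

$$e_n:=\sup_{t:\,S(t)>0}|\hat g(t)-\bar g(t)|=o_p(n^{-1/15}).$$

**Lemma 2.** *Under Assumptions 1–3, $\hat f\to f$ and $\bar g\to g$ uniformly in probability on any compact interval near which $f$ is continuous and positive. For small $\eta>0$, $\hat g'\to g'$ in probability in the essential supremum norm on $J_0=[t_0-\eta,t_0+\eta]$. Moreover, $\hat g$ has the usual limit.*

Our first theorem characterizes the weights that are safe for all designs.

**Theorem 3.1.** *Let Assumptions 3 and 4 hold, and let $1\le q\le3/2$.*

*(i) If $W(x)=O(x^q)$ as $x\downarrow0$, then in every model satisfying Assumptions 1 and 2,*

$$\hat g_W(t_0)=\hat g(t_0)+o_p(\delta^{q-1}).$$

*(ii) Otherwise there are a unimodal density $f$, constant near $t_0$, and a subsequence $(n_k)$ with the following property. In every model with this design that satisfies Assumptions 1 and 2, with $g$ bounded below and $\epsilon$ unbounded above, there is $c>0$ such that, along $n=n_k$,*

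$$P\big\{\hat g_W(t_0)-g(t_0)\ge c\min(1,2^k\delta^{q-1})\big\}\to1 .$$

*Consequently, $\hat g_W(t_0)$ is consistent in all models satisfying Assumptions 1 and 2 if and only if $W(x)=O(x)$. It has the usual limit in all of them if and only if $W(x)=O(x^{3/2})$.*

We next compute the distortion for a given design. Let

$$\nu_-(x)=P\{f(T)\le x,\ T<t_0\},\qquad \nu_+(x)=P\{f(T)\le x,\ T>t_0\},\qquad \nu=\nu_-+\nu_+ .$$

Under Assumption 5, $f$ is unimodal, $\nu$ is regularly varying at zero with index $\rho>0$, and $\nu_\pm/\nu\to p_\pm$. Also $g_-=\inf_Ig$ and $g_+=\sup_Ig$ are finite.

A sparse window is described by a Poisson process $\{x_j\}$ of intensity $z$ on $(-1,1)$, marked with independent copies $\epsilon_j$ of $\epsilon$. Put $S_z=\sum_jK(x_j)$ and $R_z=\sum_jK(x_j)\epsilon_j/S_z$. For $\gamma+\rho<2$ define

$$\Pi(B)=\rho\int_0^\infty E\big[S_z^\gamma;\ S_z>0,\ R_z\in B\big]\,z^{\rho-2}\,dz,$$

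$$\ell(y)=p_-\Pi(y-g_-,\infty)-p_+\Pi(-\infty,y-g_+],\qquad g_-<y<g_+ .$$

The function $\ell$ is finite, continuous and strictly decreasing (Lemma 6).

**Theorem 3.2.** *Let Assumptions 1–3 and 5 hold. Let $W=W_\gamma$ with $0\le\gamma\le2$, and put $a_n=\delta^{\gamma-1}\nu(\delta)$.*

*(i) If $\rho>5/4$ or $\gamma+\rho>3/2$, then $\hat g_W$ has the usual limit.*

*(ii) If $\rho<5/4$, $\gamma+\rho\le3/2$ and $a_n\to0$, then*

$$\hat g_W(t_0)=\hat g(t_0)+a_n\Big\{\frac{g'(t_0)\,\ell(y_0)}{f(t_0)^\gamma}+o_p(1)\Big\}+O(h_d).$$

*(iii) Suppose that $a_n\to a\in(0,\infty]$ and that $\ell$ has a zero $y^*$. Then $\hat g_W(t_0)$ converges in probability to the unique solution $y$ of*

$$\frac1a\int_{t_0}^{g^{-1}(y)}f(t)^\gamma\,dt=\ell(y). \tag{3}$$

*This solution differs from $y_0$ unless $y_0=y^*$. If $a=\infty$, it equals $y^*$.*

Finally, let $\hat g_{\rm iso}$ be the projection of $\hat g$ on the nondecreasing functions in $L_2(I,\hat f)$, as in [15]. It is the left slope of the greatest convex minorant of the curve $s\mapsto(\int_{t_0}^s\hat f,\int_{t_0}^s\hat g\hat f)$, $s\in I$.

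**Proposition 3.3.** *Under Assumptions 1–3, $P\{\hat g_{\rm iso}(t_0)=\hat g(t_0)\}\to1$.*

Together with Theorem 3.1, this shows that sorting and isotonizing with the same weight $\hat f$ need not be equivalent to first order.

## 4. APPLICATIONS

### 4.1 Bounded functions under common designs

Below, "error $r_n$" means that $\{\hat g_W(t_0)-g(t_0)\}/r_n$ converges in probability to a nonzero constant.

**Corollary 4.1.** *Let Assumptions 1–3 hold. Let $g$ be bounded and strictly increasing on $I$, and let $\epsilon$ have a symmetric, everywhere positive density. Suppose that $g(t_0)\ne y^*=(g_-+g_+)/2$. Then the estimators behave as follows.*

| Design | Uniform weight $W_0$ | Design weight $W_1$ |
|---|---|---|
| $f\propto t^\alpha(1-t)^\alpha$, $0<\alpha<4$ | usual limit | usual limit |
| the same, $\alpha=4$ | usual limit fails | usual limit |
| the same, $\alpha>4$ | error $n^{-4/(5\alpha)}$ | usual limit |
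| normal | error $(\log n)^{-1/2}$ | usual limit |
| logistic | inconsistent | usual limit |
| Student, $k>1$ degrees of freedom | converges to $y^*$ | usual limit |
| Cauchy | converges to $y^*$ | extra bias of order $n^{-2/5}$ |
| Student, $0<k<1$ | converges to $y^*$ | error $n^{-4k/(5k+5)}$ |

As $\alpha$ passes 4, the rate exponent of the unweighted estimator jumps from $2/5$ to $1/5$. The reason is that isolated design points first appear at $\alpha=4$. One such point can move the curve horizontally by $2h\asymp n^{-1/5}$.

### 4.2 The normal linear model

An unbounded $g$ gives some protection, because an outlying observation then needs a large error to cross the level $y_0$. The protection depends on the signal-to-noise ratio.

**Theorem 4.2.** *Let Assumptions 1 and 3 hold with $T\sim\mathcal N(0,1)$, $\epsilon\sim\mathcal N(0,\sigma^2)$ and $g(t)=bt$, $b>0$. Let $W=W_0$, $\theta=b^2/\sigma^2$ and $t_0\neq0$. If $\theta>1/4$, then $\hat g_W$ has the usual limit. If $\theta\le1/4$, then with probability tending to one*

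$$\hat g_W(t_0)-g(t_0)=-\operatorname{sgn}(t_0)\,\delta^\theta\exp\Big\{\theta|t_0|\sqrt{2\log(1/\delta)}+O_p(\log\log n)\Big\}.$$

The squared correlation between $T$ and $Y-\boldsymbol X^T\boldsymbol\beta$ is $\theta/(1+\theta)$. The usual limit therefore holds exactly when it exceeds $1/5$.

## 5. DISCUSSION

Sparse regions can dominate the error of a sorted estimate at points where the data are dense. Weighting the sort by $\hat f^{3/2}$ restores the usual limit under Assumptions 1–3. It needs no constrained optimization and no further tuning parameter, and no smaller power does the same.

These results agree with the inequality of [4]. That inequality concerns the error integrated against the sorting measure, which includes the sparse region. Sorting lowers this total while spreading it over the curve.

Deleting a fixed number of outlying observations has little asymptotic effect on the source of the distortion. For $W_0$, each deletion changes the misplaced masses defined in (4) by at most $2h$. When $\rho<5/4$, their sum has order $a_n$, and $a_n/h=n\nu(\delta)\to\infty$.

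Our results are pointwise and hold for each fixed design. They do not cover cross-validated bandwidths, local linear estimates or kernels with unbounded support. The boundary case $\rho=5/4$, $\gamma\le1/4$ is treated only for the design with $\alpha=4$ and the weight $W_0$.

## APPENDIX A

Throughout, $c$ and $C$ are positive constants that may change from line to line, and "whp" means with probability tending to one. We write $\kappa=K(1/2)$, $\mathcal T=(T_1,\dots,T_n)$ and $\xi(t)=\sum_i\omega_i(t)\epsilon_i$.

### A.1 Assumptions

**Assumption 1.** The error $\epsilon$ is independent of $(\boldsymbol X,T)$, with mean zero and variance $\sigma^2\in(0,\infty)$. Also $E\|\boldsymbol X\|^3<\infty$, and $m(t)=E(\boldsymbol X\mid T=t)$ is Lipschitz. The vector $\boldsymbol U=\boldsymbol X-m(T)$ has a positive definite covariance matrix $\Sigma$, and $\sup_tE(\|\boldsymbol U\|^2\mid T=t)<\infty$.

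**Assumption 2.** The function $g$ is nondecreasing and Lipschitz on $\mathbb R$. Near $t_0$, $f$ is positive and continuously differentiable, and $g$ is twice continuously differentiable with $g'>0$.

**Assumption 3.** The kernel $K$ is a symmetric Lipschitz density, positive on $(-1,1)$, zero elsewhere and nonincreasing on $[0,1]$. Its derivative has bounded variation. (The Epanechnikov kernel qualifies.) The kernel $K_d$ is a density on $[-1,1]$. The bandwidths are as in Section 2.2.

**Assumption 4.** The function $W$ is nondecreasing, $W(0)=0$, $W$ is positive and continuous on $(0,\infty)$, and $W(x)=O(x^2)$ as $x\to\infty$.

**Assumption 5.** The density $f$ is continuous on $\mathbb R$, unimodal and positive in the interior of $I$. As $x\downarrow0$, $\nu_\pm(x)/\nu(x)\to p_\pm$ and $\nu(zx)/\nu(x)\to z^\rho$ for all $z>0$, where $\rho>0$. The function $g$ is bounded and strictly increasing on $I$. The error has an everywhere positive density.

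### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The rows of $V$ sum to one. For the columns we use the covering argument of [8]. Divide $[T_j-h,T_j+h]$ into four intervals of length $h/2$. If one of them contains $k$ design points, each of these has $S(T_i)\ge k\kappa$. Hence $\sum_i\omega_j(T_i)\le4K(0)/\kappa$, and the operator norm of $V$ is bounded by Schur's test.

For almost every $t$ under the design distribution, $f(t)>0$, $t$ is a Lebesgue point of $f$, and $g$ is differentiable at $t$. Given $T_1=t$, a calculation of means and variances shows that

$$\delta S(t)\xrightarrow{P}f(t),\qquad \delta\sum_jK\Big(\frac{t-T_j}h\Big)\frac{t-T_j}h\xrightarrow{P}0 .$$

Let $\tilde g_i=g(T_i)-\sum_j\omega_j(T_i)g(T_j)$. It follows that the bounded variables $K(0)/S(T_1)$ and $\tilde g_1/h$ tend to zero in probability. By exchangeability,

$$\|V\|_F^2\le\sum_i\frac{K(0)}{S(T_i)}=o_p(n),\qquad \|\tilde g\|^2=o_p(nh^2),$$

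where $\|\cdot\|_F$ is the Frobenius norm.

Write $\mathbf X=\mathbf M+\mathbf U$, with rows $m(T_i)^T$ and $\boldsymbol U_i^T$. Then $\|\mathbf M-V\mathbf M\|_F^2=O(nh^2)$ and $E(\|V\mathbf U\|_F^2\mid\mathcal T)\le C\|V\|_F^2$. Thus $\tilde{\mathbf X}^T\tilde{\mathbf X}/n\to\Sigma$ in probability. Conditional second moments and the Cauchy–Schwarz inequality give

$$\tilde{\mathbf X}^T(\epsilon-V\epsilon)=O_p(\sqrt n),\quad (\mathbf U-V\mathbf U)^T\tilde g=O_p(\sqrt n\,h),\quad (\mathbf M-V\mathbf M)^T\tilde g=o_p(nh^2).$$

Hence $\hat{\boldsymbol\beta}-\boldsymbol\beta=O_p(n^{-1/2})+o_p(h^2)=o_p(n^{-2/5})$. Finally, $e_n\le\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|\max_i\|\boldsymbol X_i\|$, and the maximum is $o_p(n^{1/3})$. □

*Proof of Lemma 2.* Put $A_\zeta(t)=\delta\sum_iK((t-T_i)/h)\zeta_i$, where $\zeta$ is $1$, $Z$ or a coordinate of $\boldsymbol X$. For $t$ in a compact interval we may set $Z=0$ when $T$ lies outside a larger compact interval, so that $E\zeta^2<\infty$. The maximal inequality for VC classes with a square integrable envelope [17, Theorem 2.14.1] gives

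$$\sup_s\Big|n^{-1}\sum_i\zeta_i1\{T_i\le s\}-E\zeta1\{T\le s\}\Big|=O_p(n^{-1/2}).$$

Integration by parts then yields, uniformly in $t$,

$$A_\zeta-EA_\zeta=O_p(n^{-1/2}h^{-1}),\qquad A_\zeta'-EA_\zeta'=O_p(n^{-1/2}h^{-2})=o_p(1).$$

The means $EA_\zeta$ are the kernel smooths of $f$, $gf$ and the coordinates of $mf$. Therefore $A_1\to f$ and $A_Z\to gf$ uniformly, and on $J_0$ their derivatives converge too. On $J_0$, $A_{\boldsymbol X}$ and its derivative are uniformly $O_p(1)$. Since $\bar g=A_Z/A_1$ and $\hat g=\bar g-A_{\boldsymbol X}^T(\hat{\boldsymbol\beta}-\boldsymbol\beta)/A_1$, the uniform statements follow.

By Lemma 1,

$$\hat g(t_0)-y_0=\{A_{g(T)-y_0}(t_0)+A_\epsilon(t_0)\}/\hat f(t_0)+o_p(\delta^{1/2}).$$

The first term in braces has mean $f(t_0)\mathcal D+o(h^2)$ and variance $O(\delta h^2)$. By Lindeberg's theorem, $\delta^{-1/2}A_\epsilon(t_0)$ converges in law to $\mathcal N(0,\sigma^2f(t_0)\int K^2)$. □

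### A.3 Misplaced mass

Let $\hat g_*(t_0)=\inf\{y:\mu_n\{\hat g\le y\}\ge\mu_n(-\infty,t_0]\}$. Since $K_d$ is supported in $[-1,1]$,

$$|\hat g_W(t_0)-\hat g_*(t_0)|\le h_d ,$$

so it suffices to study $\hat g_*$. For an interval $J=[t_-,t_+]$ define

$$L^-(y)=\mu_n\{t<t_-:\bar g(t)>y\},\qquad L^+(y)=\mu_n\{t>t_+:\bar g(t)\le y\}, \tag{4}$$

and $L=L^--L^+$. We call the points counted in (4) *misplaced*. The function $L$ is nonincreasing. Unless stated otherwise, $J=J_0$.

If $y$ stays in a compact subset of $(g(t_-),g(t_+))$, then for large $n$ a misplaced point has $|\xi(t)|\ge c$. Since $\operatorname{var}(\xi(t)\mid\mathcal T)\le\sigma^2\min\{1,K(0)/S(t)\}$,

$$P(t\text{ is misplaced}\mid\mathcal T)\le C\min\{1,1/S(t)\}. \tag{5}$$

**Lemma 3.** *Let Assumptions 1–4 hold. Put $c_0=g'(t_0)/W(f(t_0))$ and $y_1=g(t_0+\eta/2)$.*

*(a) If $1/\log n\le\tau_n=O(1)$ and $L(y_0\pm\tau_n)=o_p(\tau_n)$, then whp*

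$$\{c_0+o_p(1)\}L(y_0+\tau_n)\le\hat g_*(t_0)-\hat g(t_0)\le\{c_0+o_p(1)\}L(y_0-\tau_n).$$

*(b) Whp, $L(y_1)>0$ implies $\hat g_*(t_0)-\hat g(t_0)\ge c\min\{1,L(y_1)\}$.*

*Proof.* Define $\hat L$ like $L$, with $\hat g$ in place of $\bar g$. Then $L(y+e_n)\le\hat L(y)\le L(y-e_n)$. Let $\Gamma(s)=\int_{t_0}^sW(\hat f)$. By Lemma 2, $\hat g$ and $\Gamma$ are whp continuous and strictly increasing on $J_0$. In that case, for $s\in J_0$,

$$\mu_n\{\hat g\le\hat g(s)\}-\mu_n(-\infty,t_0]=\Gamma(s)-\hat L(\hat g(s)),$$

and hence

$$\hat g_*(t_0)\le\hat g(s)\iff\Gamma(s)\ge\hat L(\hat g(s)). \tag{6}$$

For (a), define $s_1,s_2$ by $\Gamma(s_1)=L(y_0+\tau_n)$ and $\Gamma(s_2)=L(y_0-\tau_n)$. These points exist whp, and $s_j-t_0=o_p(\tau_n)$. Thus $|\hat g(s_j)-y_0|+e_n<\tau_n$ whp. It follows that $\hat L(\hat g(s_2))\le\Gamma(s_2)$, and that $\hat L(\hat g(s))\ge\Gamma(s_1)>\Gamma(s)$ for $s<s_1$ in $J_0$. By (6), $\hat g(s_1)\le\hat g_*(t_0)\le\hat g(s_2)$. Lemma 2 gives $\hat g(s_j)-\hat g(t_0)=\{c_0+o_p(1)\}\Gamma(s_j)$, which proves (a).

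For (b), whp $\hat L(\hat g(s))\ge L(y_1)$ for all $s\in[t_0,t_0+\eta/4]$. By (6), $\hat g_*(t_0)>\hat g(s)$ for every such $s$ with $\Gamma(s)<L(y_1)$. The claim follows because whp $\Gamma'\le C$ and $\hat g'\ge c$ on $J_0$. □

**Lemma 4.** *Let $B_1,\dots,B_k$ be intervals of length at most $h/2$, with $\pi_j=P(T\in B_j)>0$. For each $x>0$ there is a constant $C_x$ such that*

$$P\Big\{\text{some }B_j\text{ has no design point, or }\sup_{\cup_jB_j}|\xi|>x\Big\}\le C_x\sum_j\frac1{n\pi_j}.$$

*Proof.* Condition on $\mathcal T$. Suppose that $B_j$ contains $N\ge1$ design points, and fix $s\in B_j$. On each side of $s$, number the design points outwards and let $P_l$ be the sum of the first $l$ errors. The Hájek–Rényi inequality [10] gives, for $u>0$,

$$P\{|P_l|>u(l+N)\text{ for some }l\mid\mathcal T\}\le\frac{\sigma^2}{u^2}\sum_{l\ge1}\frac1{(l+N)^2}\le\frac{\sigma^2}{u^2N}.$$

Suppose that this event occurs on neither side, and let $t\in B_j$. Let $H_w=\{v:K((t-v)/h)>w\}$, an interval centered at $t$, and let $N_w$ be the number of design points in it. Then

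$$S(t)=\int_0^{K(0)}N_w\,dw,\qquad S(t)\xi(t)=\int_0^{K(0)}\sum_{T_i\in H_w}\epsilon_i\,dw . \tag{7}$$

Let $N'$ be the number of design points within $h/2$ of $t$, so that $N\le N'\le S(t)/\kappa$. The sum over $H_w$ is a sum or difference of two partial sums, each with at most $N_w+N'$ terms. Its modulus is thus at most $2u(N_w+2N')$, and (7) gives $|\xi(t)|\le Cu$. Choose $u$ small, use $E\min(1,1/N)\le2E(N+1)^{-1}\le2/(n\pi_j)$, and sum over $j$. □

Call $T_i$ *isolated* if no other design point is at distance less than $2h$. The intervals $(T_i-h,T_i+h)$ around isolated points are disjoint. On each of them $\bar g=Z_i$ and $\hat f(t)=\delta K((t-T_i)/h)$.

We use the Efron–Stein inequality in the following form [3, Theorem 3.1]. If $Q$ is a square integrable function of independent observations and $Q^{(i)}$ does not depend on the $i$th, then $\operatorname{var}Q\le\sum_iE(Q-Q^{(i)})^2$.

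**Lemma 5.** *Suppose that $f\le\delta$ within distance $2h$ of a set $B_n$. Let $\mathcal E_n\subset B_n\times\mathbb R$ be a Borel set, and put $\pi=P\{(T,\epsilon)\in\mathcal E_n\}$. If $n\pi\to\infty$, then whp at least $n\pi/100$ isolated points have $(T_i,\epsilon_i)\in\mathcal E_n$.*

*Proof.* Let $Q$ be their number. For $t\in B_n$ we have $P(|T-t|<2h)\le4/n$. Hence $EQ\ge n\pi(1-4/n)^{n-1}\sim e^{-4}n\pi$.

Deleting observation $i$ changes $Q$ by at most 2. It changes $Q$ only if that observation lies in $\mathcal E_n$, or is within $2h$ of another that does. This has probability at most $5\pi$. Thus $\operatorname{var}Q\le20n\pi$, and Chebyshev's inequality applies because $e^{-4}>1/100$. □

### A.4 Proof of Theorem 3.1

*Proof.* (i) Let $\chi(x)=\min(x,\sqrt{\delta x})$. Considering $x\le\delta$, $\delta<x\le1$ and $x>1$ separately, and using $1\le q\le3/2$, we find

$$W(x)\min(1,\delta/x)\le C\delta^{q-1}\chi(x)+C\delta x .$$

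The function $\chi$ is concave and 1-Lipschitz. Jensen's inequality therefore gives

$$E\int\chi(\hat f)\le\int\min(f,\sqrt{\delta f})+\int|E\hat f-f|\to0 . \tag{8}$$

Here the first term vanishes by dominated convergence, and the second because kernel smooths converge in $L_1$. By (5), for fixed $y$ near $y_0$,

$$EL^\pm(y)\le C\,E\int W(\hat f)\min(1,\delta/\hat f)=o(\delta^{q-1}).$$

Now apply Lemma 3(a) with a small constant $\tau_n$.

(ii) Choose $x_k\downarrow0$ with $W(x_k)\ge4^kx_k^q$. Let $n_k$ be the largest $n$ with $\kappa\delta_n\ge x_k$. Taking $x_k$ small enough, we may assume that $n_k$ increases and $n_k\ge4^k$. Since $\delta_{n+1}/\delta_n\to1$,

$$W(\kappa\delta)\ge c\,4^k\delta^q\qquad\text{for }n=n_k .$$

Put $l_0=2$ and $l_k=2+2/\delta_{n_k}$ for $k\ge1$, and define

$$f(t)=\sum_{k\ge0}\frac{2^{-k-1}}{l_k}\,1\{0\le t_0+1-t\le l_k\}.$$

This density is nondecreasing on $I=(-\infty,t_0+1]$ and constant on $[t_0-1,t_0+1]$. It satisfies $f(t)\le1/(t_0+1-t)$ for $t<t_0+1$.

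Let $n=n_k$ and $B_n=(-\infty,t_0-1/\delta]$. For large $k$, $f\le\delta$ within $2h$ of $B_n$, and $P(T\in B_n)\ge2^{-k-2}$. Apply Lemma 5 with $\mathcal E_n=B_n\times(y_1-\inf g,\infty)$. Whp there are at least $cn2^{-k}$ isolated points in $B_n$ with $Z_i>y_1$. Each contributes at least $hW(\kappa\delta)$ to $L^-(y_1)$, so

$$L^-(y_1)\ge c\,2^k\delta^{q-1}\quad\text{whp}.$$

Divide $[t_0,t_0+1]$ into equal cells of length between $h/4$ and $h/2$. The bound in Lemma 4 is then $O(1/(nh^2))=o(1)$, so $L^+(y_1)=0$ whp. Lemma 3(b) and $\hat g(t_0)-y_0=O_p(\delta^{1/2})$ prove (ii).

The last two assertions are the cases $q=1$ and $q=3/2$, combined with Lemma 2. □

### A.5 Proof of Theorem 3.2

The next lemma is a sliding-window analogue of the laws of large numbers for sparsely occupied boxes in infinite urn schemes. The regular variation condition is borrowed from that theory [9, 12].

**Lemma 6.** *Let the assumptions of Theorem 3.2 hold with $\gamma+\rho<2$. Then $\ell$ is finite, continuous and strictly decreasing. Let $J=[t_-,t_+]$ lie in the interior of $I$, and let $g(t_-)<y<g(t_+)$. Then $L^\pm(y)=O_p(a_n+h\delta^\gamma)$. If $\rho<5/4$, then $L(y)/a_n\to\ell(y)$ in probability.*

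*Proof.* By Lemma 2, enlarging $J$ within the interior of $I$ leaves $L^\pm(y)$ unchanged whp. We may thus assume that $t_0$ and a mode of $f$ are interior to $J$. We treat $L^-$; the argument for $L^+$ is the same. Put

$$\lambda=f/\delta,\qquad b_n=\nu(\delta)/\delta,\qquad F_t=S(t)^\gamma1\{S(t)>0,\ \bar g(t)>y\}.$$

Then $a_n=\delta^\gamma b_n$ and $L^-(y)=\delta^\gamma\int_{I\cap(-\infty,t_-)}F_t\,dt$. For large $n$, $\lambda$ is nondecreasing on $(-\infty,t_-+h]$. Write $\lambda_\pm=\lambda(t\pm h)$.

*Step 1: a pointwise bound.* Let $\phi(z)=\min(z,z^{\gamma-1})$, with $\phi(0)=0$. We claim that, for $t<t_-$,

$$EF_t\le C\big[\phi(\lambda_-)+\phi(\lambda_+)+1\{\lambda_-<1<\lambda_+\}\big]. \tag{9}$$

Write $S=S(t)$. We have $\lambda_-\le ES\le\lambda_+$ and $\operatorname{var}S\le K(0)ES$. By (5),

$$EF_t\le C\,E[S^\gamma\min(1,1/S);\,S>0].$$

The integrand is at most a constant times the number of points in the window, so $EF_t\le C\lambda_+$. If $\gamma\ge1$, Jensen's inequality also gives $EF_t\le C\lambda_+^{\gamma-1}$. If $\gamma<1$, the integrand is at most $\min(1,S^{\gamma-1})$. Chebyshev's inequality for the event $\{S<ES/2\}$ then gives $EF_t\le C\min(1,\lambda_-^{\gamma-1})$. These bounds imply (9).

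Let $\psi(z,x)=E[S_z^\gamma;S_z>0,R_z>x]$. The same calculation gives $\psi(z,x)\le C_x\phi(z)$ for $x>0$, and likewise for the lower tail of $R_z$. The function $\phi(z)z^{\rho-2}$ is integrable because $\rho>0$ and $\gamma+\rho<2$. Given a nonempty set of Poisson points, $R_z$ has a positive density. Hence $\psi$ is continuous and strictly decreasing in $x$. It is continuous in $z$, and therefore jointly continuous. The stated properties of $\ell$ follow by dominated convergence.

*Step 2: the distribution of $\lambda$.* For each $z>0$ and large $n$,

$$\frac1{b_n}\int_{t<t_-}\lambda1\{\lambda\le z\}\,dt=\frac{\nu_-(\delta z)}{\nu(\delta)}\to p_-z^\rho . \tag{10}$$

Choose $\rho'>\rho$ with $\gamma+\rho'<2$. Potter's bound [2, Theorem 1.5.6], together with $\nu\le1$, gives $\nu(\delta z)\le Cz^{\rho'}\nu(\delta)$ for all $z\ge1$ and large $n$. Hence, for $k\ge0$,

$$\int\phi(\lambda)1\{2^k<\lambda\le2^{k+1}\}\,dt\le Cb_n2^{k(\gamma+\rho'-2)}.$$

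Also $\int\phi(\lambda)1\{\lambda\le z\}\,dt=\nu(\delta z)/\delta$ for $z\le1$. It follows that $\int\phi(\lambda)\,dt=O(b_n)$ and

$$\lim_{M\to\infty}\limsup_n\frac1{b_n}\int\phi(\lambda)1\{\lambda\notin[1/M,M]\}\,dt=0 . \tag{11}$$

By monotonicity, for each $z$ the sets $\{t<t_-:\lambda_-<z\le\lambda_+\}$ and $\{t<t_-:\lambda_-\le z<\lambda_+\}$ have length at most $2h$. Integrating (9) thus gives $EL^-(y)=O(a_n+h\delta^\gamma)$.

From now on let $\rho<5/4$, so that $h/b_n=1/(n\nu(\delta))\to0$. Fix $M>1$, and let

$$B_n=\{t<t_-:\lambda_-\ge1/M,\ \lambda_+\le M\}.$$

This interval differs from $\{t<t_-:1/M\le\lambda\le M\}$ by a set of length at most $4h$, and its length is $O(b_n)$. By (9) and (11), the integral of $EF_t/b_n$ outside $B_n$ vanishes as $n\to\infty$ and then $M\to\infty$.

*Step 3: the mean on $B_n$.* For $t\in B_n$, the points $(t-T_i)/h$ in $(-1,1)$ form a binomial process with intensity $v\mapsto\lambda(t-hv)$. Replace the binomial count by a Poisson count, and then replace the intensity by the constant $\lambda(t)$. This couples the marked points with the Poisson model of intensity $\lambda(t)$, with failure probability at most

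$$4M^2/n+2(\lambda_+-\lambda_-).$$

Since $\int_{B_n}(\lambda_+-\lambda_-)\,dt\le2hM$, the failure probability has integral $o(b_n)$ over $B_n$. All moments of $S(t)$ and $S_{\lambda(t)}$ are bounded on $B_n$. Moreover, these windows tend to the left end of $I$, so $g\to g_-$ uniformly on them. The Cauchy–Schwarz inequality and the continuity of $\psi$ give

$$\int_{B_n}EF_t\,dt=\int_{B_n}\psi(\lambda(t),y-g_-)\,dt+o(b_n).$$

By (10), the right side divided by $b_n$ converges to $p_-\rho\int_{1/M}^M\psi(z,y-g_-)z^{\rho-2}\,dz$.

*Step 4: the variance on $B_n$.* Let $S^{(i)}$ be $S$ computed without observation $i$. By the Cauchy–Schwarz inequality, deleting this observation changes $\int_{B_n}F_t\,dt$ by an amount whose square is at most

$$2h\int_{B_n}1\{|t-T_i|<h\}\,\{1+K(0)+S^{(i)}(t)\}^4\,dt .$$

This has expectation $O(hb_n/n)$. By the Efron–Stein inequality, the variance of $\int_{B_n}F_t\,dt$ is $O(hb_n)=o(b_n^2)$.

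Letting $M\to\infty$, we conclude that $L^-(y)/a_n\to p_-\Pi(y-g_-,\infty)$ in probability. □

*Proof of Theorem 3.2.* (i) First let $\rho>5/4$. Choose $\alpha\in(1,4)$ with $1+1/\alpha<\rho$, so that $\nu(x)\le Cx^{1+1/\alpha}$. The set $\{0<f\le x\}$ has length at most

$$\sum_{k\ge0}\frac{2^{k+1}}x\,\nu(2^{-k}x)\le Cx^{1/\alpha}.$$

Since $f$ is bounded and unimodal, $I$ is bounded and $f(t)\ge c\operatorname{dist}(t,\partial I)^\alpha$ on $I$. Divide $I$ into equal cells of length between $h/4$ and $h/2$. The $j$th cell from the nearer end has probability at least $ch^{1+\alpha}j^\alpha$. The bound in Lemma 4 is therefore $O(1/(nh^{1+\alpha}))=o(1)$. For fixed $y$ near $y_0$, it follows that $L^\pm(y)=0$ whp.

Next let $\rho\le5/4$ and $\gamma+\rho>3/2$. Choose $\gamma'\le\gamma$ with $3/2<\gamma'+\rho<2$; then $\gamma'>1/4$. The bound on $A_1-EA_1$ in the proof of Lemma 2 holds on all of $\mathbb R$, so $\sup\hat f=O_p(1)$. Hence $W_\gamma(\hat f)\le O_p(1)W_{\gamma'}(\hat f)$, and Lemma 6 gives

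$$L^\pm(y)=O_p\big(\delta^{\gamma'-1}\nu(\delta)+h\delta^{\gamma'}\big)=o_p(\delta^{1/2}).$$

In both cases Lemmas 2 and 3(a) give the usual limit.

(ii) For small fixed $\tau>0$, Lemma 6 gives $L(y_0\pm\tau)/a_n\to\ell(y_0\pm\tau)$ in probability. Apply Lemma 3(a) and let $\tau\downarrow0$.

(iii) The hypothesis forces $\gamma+\rho\le1$, so all of Lemma 6 applies. For $y\in(g_-,g_+)$, choose $J$ with $t_0$ and $g^{-1}(y)$ in its interior. By Lemma 2,

$$\mu_n\{\bar g\le y\}-\mu_n(-\infty,t_0]=\int_{t_0}^{g^{-1}(y)}f^\gamma-L(y)+o_p(1).$$

After division by $a_n$, this converges in probability to the left side of (3) minus the right side. That difference is continuous and strictly increasing in $y$. Its values at $y_0$ and $y^*$ show that it has a zero between these points, endpoints included.

The sorted version of $\bar g$ at $t_0$ therefore converges to this zero, and it differs from $\hat g_W(t_0)$ by at most $e_n+h_d$. The zero equals $y_0$ only if $\ell(y_0)=0$, and it equals $y^*$ if $a=\infty$. □

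### A.6 Proof of Proposition 3.3

*Proof.* Let $\Psi(s)=\int_{t_0}^s\{\hat g-\hat g(t_0)\}\hat f$. By Lemma 2, whp $\Psi\ge0$ on $J_0$ and $\Psi(t_0\pm\eta)\ge c$. By Lemmas 1 and 2, whp $\hat g-\hat g(t_0)\ge\xi$ to the right of $J_0$ and $\hat g-\hat g(t_0)\le\xi$ to its left. By (8),

$$E\int|\xi|\hat f\le C\,E\int\chi(\hat f)\to0 .$$

Hence $\Psi\ge0$ on all of $I$ whp. The tangent to the cumulative curve at $t_0$ is then a supporting line. The greatest convex minorant lies between this line and the curve, so its slope there is $\hat g(t_0)$. □

### A.7 Proof of Corollary 4.1

*Proof.* Each design satisfies Assumption 5 with $p_\pm=1/2$. By symmetry, the zero of $\ell$ is the midrange $y^*$, so $\ell(y_0)\ne0$ whenever $\ell$ is defined. For the beta, normal, logistic and Student designs, $\nu(x)$ is asymptotic to a constant multiple of

$$x^{1+1/\alpha},\qquad x/\sqrt{\log(1/x)},\qquad x,\qquad x^{k/(k+1)},$$

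respectively. Theorem 3.2 gives every entry except the one for $\alpha=4$ and $W_0$.

In that case $nh^5$ has a positive limit. With probability bounded away from zero, $[0,4h]$ therefore contains exactly one design point $T_i$, and this point lies in $[h,2h]$. It is then isolated. Given $\mathcal T$, consider three events:

1. $Z_i>y_1$.
2. All errors at design points in $[1-(M+1)h,1]$ are positive.
3. $\bar g>y_1$ on $(t_0+\eta,1-Mh]$, wherever it is defined.

The first has conditional probability bounded below. The second involves $O_p(1)$ errors. By Lemma 4 and Markov's inequality, the third has conditional probability at least $1/2$, except on an event of probability $O(M^{-3})$. Fix $M$ large.

All three events are increasing in the errors. Increasing events of independent variables are positively correlated, by Harris's inequality [3, Theorem 2.15]. The three events thus occur together with probability bounded away from zero, and then $L^+(y_1)=0$ and $L^-(y_1)\ge2h$. Lemma 3(b) gives

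$$\liminf_nP\{\hat g_W(t_0)-g(t_0)\ge ch\}>0 .$$

Since $h/\delta^{1/2}\to\infty$, the usual limit fails. □

### A.8 Proof of Theorem 4.2

*Proof.* Let $t_0>0$; for $t_0<0$ the two tails exchange roles. Put

$$r=\sqrt{2\log(1/\delta)},\qquad r'=\sqrt{r^2-4\log\log n},\qquad \tau_n=1/\log n,$$

and let $y$ be either of $y_0\pm\tau_n$. Write $\bar\Phi$ for the standard normal tail. If $s=r+O(r^{-1}\log\log n)$, Mills' ratio gives

$$n\,\bar\Phi(s)\,\bar\Phi\Big(\frac{bs\mp y}\sigma\Big)=h^{-1}\delta^\theta\exp\{\pm\theta t_0r+O(\log\log n)\}. \tag{12}$$

Note that $h^{-1}\delta^\theta\asymp n^{(1-4\theta)/5}$.

There are at most $n^2$ blocks of consecutive design points. By the normal tail bound, whp every block of $k$ errors has a sum of modulus at most $3\sigma\sqrt{k\log n}$. Then (7) and the Cauchy–Schwarz inequality give $|\xi(t)|\le C\sqrt{\log n/S(t)}$ wherever $S(t)>0$.

On $[-r',r']$ we have $f\ge c\delta(\log n)^2$. Chernoff's bound, applied to cells of length between $h/4$ and $h/2$, shows that whp $S\ge c(\log n)^2$ there. Hence whp no point of $[-r',r']$ is misplaced.

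A misplaced point $t>r'$ lies within $h$ of some $T_i>r'-h$ with $Z_i\le y$. The analogous statement holds on the left. The expected numbers of such observations are bounded by (12) with $s=r'-h$. If $\theta>1/4$, both tend to zero. Then $L(y)=0$ whp, and Lemma 3(a) gives the usual limit.

Now let $\theta\le1/4$. Each of these observations accounts for a length of at most $2h$, so Markov's inequality gives, whp,

$$L^\pm(y)\le\delta^\theta\exp\{\pm\theta t_0r+C\log\log n\}.$$

For a lower bound, apply Lemma 5 with

$$B_n=[r+2h,\ r+2h+1/r],\qquad \mathcal E_n=\{(t,e):t\in B_n,\ bt+e\le y\}.$$

Since $P(T\in B_n)\ge c\,\bar\Phi(r)$, (12) shows that $n\pi\ge h^{-1}\delta^\theta\exp\{\theta t_0r-C\log\log n\}$. This tends to infinity, also when $\theta=1/4$. Each isolated point counted by the lemma contributes $2h$ to $L^+(y)$. Hence whp

$$L^+(y)\ge\delta^\theta\exp\{\theta t_0r-C\log\log n\}.$$

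Since $r/\log\log n\to\infty$, we have $L^-(y)/L^+(y)\to0$ in probability, and

$$L(y)=-\delta^\theta\exp\{\theta t_0r+O_p(\log\log n)\}.$$

This is $o_p(\tau_n)$, and its modulus dominates both $\delta^{1/2}$ and $h_d$. Lemmas 2 and 3(a) complete the proof. □

## REFERENCES

[1] Anevski, D. and Fougères, A.-L. (2019). Limit properties of the monotone rearrangement for density and regression function estimation. *Bernoulli*, 25(1):549–583.

[2] Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

[3] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[4] Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika*, 96(3):559–575.

[5] Dette, H., Kroll, M., and Volgushev, S. (2026). Limiting properties of monotone rearrangements of estimators when the truth is flat. arXiv:2608.25811.

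[6] Dette, H., Neumeyer, N., and Pilz, K. F. (2006). A simple nonparametric estimator of a strictly monotone regression function. *Bernoulli*, 12(3):469–490.

[7] Dette, H. and Volgushev, S. (2008). Non-crossing non-parametric estimates of quantile curves. *Journal of the Royal Statistical Society, Series B*, 70(3):609–627.

[8] Devroye, L. P. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *The Annals of Statistics*, 8(2):231–239.

[9] Gnedin, A., Hansen, B., and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probability Surveys*, 4:146–171.

[10] Hájek, J. and Rényi, A. (1955). Generalization of an inequality of Kolmogorov. *Acta Mathematica Academiae Scientiarum Hungaricae*, 6:281–283.

[11] Hall, P., Marron, J. S., Neumann, M. H., and Titterington, D. M. (1997). Curve estimation when the design density is low. *The Annals of Statistics*, 25(2):756–770.

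[12] Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. *Journal of Mathematics and Mechanics*, 17:373–401.

[13] Kohler, M., Krzyżak, A., and Walk, H. (2009). Optimal global rates of convergence for nonparametric regression with unbounded data. *Journal of Statistical Planning and Inference*, 139(4):1286–1296.

[14] Mammen, E. (1991). Estimating a smooth monotone regression function. *The Annals of Statistics*, 19(2):724–740.

[15] Mammen, E., Marron, J. S., Turlach, B. A., and Wand, M. P. (2001). A general projection framework for constrained smoothing. *Statistical Science*, 16(3):232–248.

[16] Speckman, P. (1988). Kernel smoothing in partial linear models. *Journal of the Royal Statistical Society, Series B*, 50(3):413–436.

[17] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[18] Zhang, Y. and Wang, S. (2018). Monotone function estimation in partially linear models. *Statistics and Its Interface*, 11:19–29.
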